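# An Invariant System Whose Convergent Minimal-Order Observers Are All Aperiodic and Noncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits are established on the symmetry that a reduced-order observer can preserve. The systems are bilinear, are invariant under a Lie group with a global moving frame, and have inputs that vary arbitrarily in a simplex. The observers are smooth, have one state for each unmeasured state, and converge to first order. With one unmeasured state, an invariant observer exists whenever any observer does. With two, a system invariant under planar translations is constructed that has a globally exponentially convergent observer, although no observer in this class preserves any nonzero planar translation or has a computable gain. Whether a given system has such an observer is undecidable. For a compact connected group, any closed subgroup can be made, up to conjugacy, the largest symmetry that is preserved. As an example, tuning the moving-frame observer of Hopwood and Woolsey is shown to be undecidable for a family of systems with the rotational symmetry of a rigid body.

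## I. INTRODUCTION

A reduced-order observer estimates only the states that are not measured. In the framework of Karagiannis et al. [2], its design amounts to finding a zero-error manifold that is invariant and attractive, and no general procedure for finding one is available. Symmetry is a natural guide in this search. Bonnabel et al. [3] constructed full-order observers that share the symmetries of the plant, and Mahony et al. [4] survey the resulting theory. Hopwood and Woolsey [1] brought the idea to the reduced-order setting. They use a moving frame to construct an invariant pre-observer, leaving a single map $\ell$ to be tuned. Their work invites two questions. If a reduced-order observer exists, can it be chosen to preserve at least some of the symmetry? Can the tuning be made constructive as well?

Convex design conditions, such as those of Yi et al. [5], suggest positive answers. Solutions of an invariant convex problem can be averaged over a compact group, as Cogill et al. [6] do for control synthesis. On the other hand, Barooah et al. [7] showed that breaking symmetry can improve a stability margin, and stable planar switched systems need not have a quadratic Lyapunov function [10]. Concerning computation, Blondel and Tsitsiklis [8] survey the NP-hardness of several gain selection problems and the undecidability of several stability problems. Recently, Ahmadi et al. [9] showed that a stabilizing static output feedback gain can be too long to write down in polynomial time. That problem is nonetheless decidable, and a rational gain exists whenever any gain does.

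In this paper, we answer both questions in the negative, using bilinear systems that satisfy the structural hypotheses of [1] and have only two unmeasured states. The main example has rational coefficients and is invariant under all translations of a plane. It has a globally exponentially convergent observer of order two. However, the gain of every convergent observer of order two encodes a noncomputable tiling of that plane. To our knowledge, no such example was known. The conclusion is not tied to the ansatz of [1], since it allows any smooth zero-error manifold that is a graph over the plant state. It is tied to the order, since an invariant Kalman–Bucy filter converges for the same system.

Several ingredients are borrowed. Encoding nonconvex constraints in stability conditions is standard in hardness proofs [8], as is the use of polyhedral Lyapunov functions for switched systems [11]. Aperiodic tilings have been used to obtain undecidability in translation-invariant physical models [12], and describing tilings by maps into a fixed compact space goes back to Anderson and Putnam [13]. The new step is a bilinear system that forces its observer gain to solve, approximately, a prescribed differential equation with a prescribed pointwise constraint.

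Section II defines the systems and observers and settles the case of one unmeasured state. Section III gives the construction, which Section IV applies to compact groups and to the plane. Section V treats rigid-body symmetry, and Section VI concludes.

## II. PRELIMINARIES

### A. Invariant Bilinear Systems

Let $G$ be a Lie group with Lie algebra $\mathfrak g$. Consider
$$
\dot x=A(u)x,\qquad \dot g=g\,\xi(u),\qquad \dot w=C(u)x \tag{1}
$$
where $x\in\mathbb R^n$ is unmeasured and $y=(g,w)\in G\times\mathbb R^m$ is measured. The known input $u$ is piecewise continuous, with values in a standard simplex $\mathcal U$. The matrices $A(u)$ and $C(u)$ and the velocity $\xi(u)\in\mathfrak g$ are linear in $u$. They are therefore determined by their values at the vertices of $\mathcal U$, which we call *modes*.

The system is invariant under $\varrho_h(g,w)=(hg,w)$, $h\in G$, with the trivial action on $x$ and $u$. The map $\gamma(y)=g^{-1}$ is a global moving frame that depends only on $y$. Thus Assumption 1 and the moving-frame hypothesis of Lemma 1 in [1] hold.

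### B. Minimal-Order Observers [1], [2]

A *minimal-order observer* is a smooth system
$$
\dot z=\alpha(z,y,u),\qquad \hat x=\phi^{\mathrm L}(z,y),\qquad z\in\mathbb R^n
$$
for which a manifold $\{z=\phi(x,y)\}$ is positively invariant under every input, where $\phi$ is smooth and $\phi^{\mathrm L}(\phi(x,y),y)=x$.

The map $\phi(\cdot,y)$ is an open embedding, so $z=\phi(\hat x,y)$ near this manifold. Positive invariance gives
$$
\alpha(\phi(\hat x,y),y,u)=\phi_xA(u)\hat x+\phi_g\,g\xi(u)+\phi_wC(u)\hat x
$$
with the partial derivatives evaluated at $(\hat x,y)$. Comparing this with the time derivative of $z=\phi(\hat x,y)$, we obtain
$$
\dot{\hat x}=A(u)\hat x+\Lambda(\hat x,y)C(u)(x-\hat x),\qquad \Lambda=-\phi_x^{-1}\phi_w \tag{2}
$$
We call $L(g)=\Lambda(0,(g,0))$ the *gain*. Along a solution of (1) with $x\equiv0$ and $w\equiv0$, the linearized error satisfies
$$
\dot\eta=\big(A(u)-L(g)C(u)\big)\eta,\qquad \dot g=g\,\xi(u) \tag{3}
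$$

The observers in [1] are *additive*, meaning that $\hat x=z+\beta(y)$. Every smooth $\beta$ defines one, with
$$
\alpha=A(u)\hat x-\mathrm T_y\beta\big(g\xi(u),C(u)\hat x\big) \tag{4}
$$
In this case $\Lambda=\partial\beta/\partial w$, and the error $\hat x-x$ obeys a linear equation. For $\beta(y)=L(g)w$, that equation is (3) along every solution of the plant.

**Definition 1.** A minimal-order observer is *convergent* if $\eta(t)\to0$ in (3) for all $\eta(0)$, all $g(0)$, and all inputs. It *preserves* $h\in G$ if (2) is unchanged when $y$ is replaced by $\varrho_h(y)$. An *exponential observer* is an additive observer with bounded $\Lambda$ such that
$$
|\hat x(t)-x(t)|\le c_1e^{-c_2t}|\hat x(0)-x(0)|
$$
for constants $c_1,c_2>0$ independent of the initial states and the input.

Our existence results provide exponential observers, while our obstructions assume only convergence. An additive observer is convergent whenever its zero-error manifold is attractive, which is the requirement in [1]. A general minimal-order observer is convergent whenever it converges locally exponentially along each solution of the plant, even nonuniformly. This follows by differentiating the exponential estimate at $\hat x(0)=0$. Preserving all of $G$ is the invariance property in Definition 1 of [1].

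With one unmeasured state, symmetry costs nothing.

**Proposition 1.** Suppose $n=1$. Either (1) has an exponential observer with $\beta(y)=Lw$ and $L$ constant, which preserves $G$, or no estimator of any order achieves $\hat x-x\to0$ for all solutions. A linear program distinguishes the two cases.

*Proof.* Let $(A^j,C^j)$ be the modes. If some row vector $L$ satisfies $A^j-LC^j<0$ for all $j$, the first case holds. Otherwise, the affine subspace $\{(A^j-LC^j)_j\}$ misses the open negative orthant. A separating functional gives $u\in\mathcal U$ with $C(u)=0$ and $A(u)\ge0$. Under this constant input, all values of $x(0)$ produce the same measurements, and distinct solutions do not approach each other. $\square$

### C. Tilings [14]–[16]

A *tile set* consists of an integer $N\ge1$ and two relations $E_1,E_2\subseteq\{1,\dots,N\}^2$. A *tiling* is a map $\tau:\mathbb Z^2\to\{1,\dots,N\}$ such that
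$$
(\tau(k),\tau(k+e_j))\in E_j\qquad\text{for all }k\in\mathbb Z^2,\ j=1,2
$$
We use three published results.

- No algorithm decides whether a tile set has a tiling (Berger [14]).
- No algorithm decides whether a tile set has a doubly periodic tiling (Gurevich and Koryakov [15]).
- Some tile set has tilings, none of which is computable (Myers [16]).

A tiling with one nonzero period is a bi-infinite sequence over a finite alphabet subject to local rules. By the pigeonhole principle, the same tile set then has a doubly periodic tiling, and such a tiling is computable. Hence no tiling by Myers's tile set has a nonzero period.

## III. PRESCRIBED OBSERVER GAINS

From now on, $n=2$. We first describe the conditions that will be imposed on the gain.

**Definition 2.** A *pattern* on $G$ consists of

- a nonempty compact set $K\subseteq[-1,1]^d$ and a splitting $s=(s',s'')\in\mathbb R^{d'}\times\mathbb R^{d-d'}$;
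- finitely many $\xi_\nu\in\mathfrak g$ and skew-symmetric $d'\times d'$ matrices $B_\nu$ with $\|B_\nu\|\le1$.

A smooth map $s:G\to\mathbb R^d$ is a *$\delta$-solution* if, for all $g$, all $\nu$, and all $|t|\le1$,
$$
\operatorname{dist}(s(g),K)\le\delta \tag{5}
$$
$$
\big|s'(g\exp t\xi_\nu)-e^{tB_\nu}s'(g)\big|\le\delta \tag{6}
$$
An *exact solution* is a $0$-solution such that the derivative of each $s_i$ along each left-invariant vector field $\xi_\nu$ is at most $1$ in magnitude.

Fix a pattern and a rational $\delta\in(0,1]$, and let $\mu=\delta^2/(40d)$. Choose a finite rational grid that comes within $\delta/4$ of every point of $[-3,3]^d$. Let $\mathcal P$ be the set of grid points at distance at least $\delta/2$ from $K$.

We construct a system (1) with $m=4d$. Partition $w$ into blocks $w_1,\dots,w_{2d}\in\mathbb R^2$, and partition $C$ and $L$ accordingly into $2\times2$ blocks, so that $LC=\sum_iL_iC_i$. Let $J$ be the rotation by $\pi/2$.

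The modes are grouped into families. Each family receives a rational unit vector $v\in\mathbb R^2$, no two of these being parallel, and we set $Q=[\,v\ \ Jv\,]$. A mode is specified by its velocity $\xi$ and three affine functions $a,b,c$ of $\lambda\in\mathbb R^{2d}$. Its matrices are defined by the following identity in $\lambda$, where $\varepsilon>0$ is a small parameter:
$$
A-\sum_{i=1}^{2d}\lambda_iC_i
=Q\begin{pmatrix}\varepsilon^2a(\lambda)&\varepsilon b(\lambda)\\ \varepsilon c(\lambda)&-1\end{pmatrix}Q^{\mathsf T} \tag{7}
$$
The modes are listed below, with $\sigma=\pm1$ and $\lambda'=(\lambda_1,\dots,\lambda_{d'})$. The last column is used only in the analysis.

| Type | $\xi$ | $a$ | $b$ | $c$ | $r^*$ |
|---|---|---|---|---|---|
| S | $0$ | $-\varepsilon$ | $0$ | $\sigma\lambda_i$ | – |
| B | $0$ | $\sigma\lambda_i-2$ | $0$ | $0$ | $0$ |
| M | $0$ | $\lambda_{d+i}-\mu$ | $-\lambda_i$ | $\lambda_i$ | $\lambda_i$ |
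| P | $0$ | $\frac{\delta^2}{8}-\sum_{i\le d}(\lambda_{d+i}-2p_i\lambda_i+p_i^2)$ | $0$ | $0$ | $0$ |
| T (rest) | $0$ | $-\sigma\lambda_i-\mu$ | $\sigma$ | $\lambda_i$ | $\lambda_i$ |
| T (move) | $\sigma\xi_\nu$ | $-\mu$ | $0$ | $\lambda_i+\sigma(B_\nu\lambda')_i$ | $\lambda_i$ |

The grouping is as follows.

- There are three families of type S. Each contains the modes for all $i\le2d$ and both signs.
- There is a one-mode family of type B for each $i\le2d$ and each sign, of type M for each $i\le d$, and of type P for each $p\in\mathcal P$.
- There is a family of type T for each $i\le d'$. It contains the two rest modes and the moving modes for all $\nu$ and both signs.

The roles of the families are separate. Type S makes each block $L_i$ nearly scalar, and type B bounds it. Types M and P enforce (5), and type T enforces (6). Distinct directions $v$ keep the families from destabilizing one another under switching.

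In what follows, constants implicit in $O(\cdot)$ depend only on the table and the vectors $v$. They do not depend on $\varepsilon$, the input, or the observer.

**Lemma 1.** For all sufficiently small $\varepsilon$, every exact solution $s$ defines an exponential observer through
$$
\beta(g,w)=\sum_{i=1}^d\big(s_i(g)\,w_i+s_i(g)^2\,w_{d+i}\big) \tag{8}
$$

*Proof.* Let $\lambda=(s_1,\dots,s_d,s_1^2,\dots,s_d^2)$. Then $L_i=\lambda_i\mathbb I$, so the error matrix in each mode is (7). By the table and Definition 2, every family not of type S satisfies
$$
\dot r^*=c-r^*,\qquad a+br^*\le-\mu \tag{9}
$$
in each of its own modes. For type P, this uses $|s-p|\ge\delta/2$. For type T, it uses $\dot s'=\sigma B_\nu s'$ in the moving modes. Moreover, $|r^*|\le1$ and $|\dot r^*|\le1$ in every mode of the system.

For the family with direction $v$, define
$$
\eta_1=v^{\mathsf T}\eta,\qquad \eta_2=(Jv)^{\mathsf T}\eta,\qquad D=\eta_2-\varepsilon r^*\eta_1
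$$
Let $W_v=|\eta_1|+\sqrt\varepsilon\,|D|$, except that $W_v=|\eta_1|$ for type S. Our Lyapunov function is
$$
V(g,\eta)=\max_vW_v
$$
Since the directions span $\mathbb R^2$, we have $|\eta|=O(V)$ and $V=O(|\eta|)$. The function $V$ is the maximum of finitely many smooth functions $F=\pm\eta_1\pm\sqrt\varepsilon D$, where the second term is absent for type S. Suppose $F$ attains the maximum and belongs to the family $v$. We claim that $\dot F\le-\varepsilon^3V$ in every mode.

First, consider a mode of another family $\tilde v$. By (7),
$$
\dot\eta=-\eta+\tilde v\tilde v^{\mathsf T}\eta+O(\varepsilon V)
$$
Since $|\tilde v^{\mathsf T}\eta|\le V$ and $F=V$, it follows that
$$
\dot F\le-\big(1-|v^{\mathsf T}\tilde v|-O(\sqrt\varepsilon)\big)V
$$
The directions are not parallel, so the claim holds for small $\varepsilon$.

Next, consider a mode of the family $v$ itself. For type S, we have $\dot F=-\varepsilon^3F$. For the other types, (7) and (9) give
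$$
\dot\eta_1=\varepsilon^2(a+br^*)\eta_1+\varepsilon bD,\qquad
\dot D=-D-\varepsilon r^*\dot\eta_1
$$
Because $F$ attains the maximum, its two terms equal $|\eta_1|$ and $\sqrt\varepsilon|D|$. Hence
$$
\dot F\le-\varepsilon^2\big(\mu-O(\varepsilon^{3/2})\big)|\eta_1|-\big(\sqrt\varepsilon-O(\varepsilon)\big)|D|\le-\varepsilon^3V
$$
for small $\varepsilon$. This proves the claim.

Finally, $\dot F$ is linear in $u$, so the claim extends from the modes to all of $\mathcal U$. Thus $\dot V\le-\varepsilon^3V$ almost everywhere along every solution. $\square$

Conversely, every convergent observer must contain an approximate solution of the pattern.

**Lemma 2.** For all sufficiently small $\varepsilon$, the following holds. If $L$ is the gain of a convergent minimal-order observer and $\lambda_i=\frac12\operatorname{tr}L_i$, then $s=(\lambda_1,\dots,\lambda_d)$ is a $\delta$-solution. If the observer preserves $h$, then $s(hg)=s(g)$ for all $g$.

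*Proof.* A mode with $\xi=0$ can be held forever at any $g$. Therefore $A-L(g)C$ is Hurwitz for every such mode and every $g$.

*Step 1: The blocks are nearly scalar.* In a mode of type S, we have $C_i=-\sigma\varepsilon(Jv)v^{\mathsf T}$, and the other blocks of $C$ vanish. The matrix $Q^{\mathsf T}(A-LC)Q$ is then lower triangular, with first diagonal entry
$$
-\varepsilon^3+\sigma\varepsilon\,v^{\mathsf T}L_iJv
$$
Using both signs gives $|v^{\mathsf T}L_iJv|<\varepsilon^2$ for three nonparallel vectors $v$.

If $v^{\mathsf T}\Delta Jv=0$ for these three vectors, then $\Delta J$ is skew-symmetric, so $\Delta$ is scalar. The three functionals are therefore coordinates on the traceless matrices, and
$$
L_i-\lambda_i\mathbb I=O(\varepsilon^2)
$$
Since $C_i=O(\varepsilon)$ in every mode, we conclude that
$$
Q^{\mathsf T}(A-LC)Q=
\begin{pmatrix}\varepsilon^2\tilde a&\varepsilon\tilde b\\ \varepsilon\tilde c&-1+O(\varepsilon^3)\end{pmatrix} \tag{10}
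$$
where $\tilde a,\tilde b,\tilde c$ differ from $a(\lambda),b(\lambda),c(\lambda)$ by $O(\varepsilon)$. No bound on $\lambda$ has been used so far.

*Step 2: The pointwise constraint.* When $\xi=0$, the determinant of (10) is positive. Type B then gives $\sigma\lambda_i-2\le O(\varepsilon)$, so $|\lambda_i|\le3$. Consequently, $a$, $b$, and $c$ are $O(1)$, and the determinant condition becomes
$$
a+bc\le O(\varepsilon)
$$
Type M gives $\lambda_i^2\ge\lambda_{d+i}-\mu-O(\varepsilon)$. Combining this with type P, we obtain
$$
|s-p|^2\ge\frac{\delta^2}{8}-d\mu-O(\varepsilon)>\frac{\delta^2}{16}\qquad\text{for all }p\in\mathcal P
$$
If $\operatorname{dist}(s,K)>\delta$, a grid point within $\delta/4$ of $s$ would belong to $\mathcal P$, which is a contradiction. This proves (5).

*Step 3: The differential constraint.* Fix $g_0$ and $\nu$. Along the curve $g_0\exp t\xi_\nu$, let
$$
f(t)=B_\nu s'-\frac{\mathrm d s'}{\mathrm dt},\qquad I_i(T)=\int_0^Te^{t-T}f_i(t)\,\mathrm dt
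$$
We claim that $|I_i(T)|\le10\mu$ for all $i\le d'$ and $T\in[0,1]$.

Suppose not. Using only the $i$th family of type T, repeat the following cycle from $g_0$:

1. Rest for one unit of time.
2. Move with velocity $\xi_\nu$ for time $T$.
3. Rest for one unit of time.
4. Move with velocity $-\xi_\nu$ for time $T$, returning to $g_0$.

Let $r_0$ solve $\dot r_0=c-r_0$ with $r_0(0)=0$. The function $c$ is the same in both rest modes, so $r_0$ does not depend on which of them is used. Also $r_0=O(1)$. The difference $D_0=r_0-\lambda_i$ satisfies $\dot D_0=-D_0$ at rest and $\dot D_0=-D_0+f_i$ during the forward motion.

In each rest interval, choose $\sigma$ so that $\sigma D_0=|D_0|$. Then $a+br_0$ equals $|D_0|-\mu$ at rest and $-\mu$ in motion. If $D'$ and $D''$ are the values of $D_0$ at the beginnings of the two rests of a cycle, then
$$
D''=e^{-1-T}D'+I_i(T)
$$
Thus $|D'|+|D''|>10\mu$. A cycle lasts at most four units of time, so
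$$
\int_{\text{cycle}}(a+br_0)\,\mathrm dt\ge(1-e^{-1})\big(|D'|+|D''|\big)-4\mu>\mu \tag{11}
$$

Now apply this input to (3) with $\eta(0)=v$. Write $Q^{\mathsf T}\eta=(\eta_1,\eta_2)$ and $r=\eta_2/(\varepsilon\eta_1)$. By (10), as long as $\eta_1>0$,
$$
\frac{\mathrm d}{\mathrm dt}\log\eta_1=\varepsilon^2(\tilde a+\tilde br),\qquad
\dot r=\tilde c-\big(1+O(\varepsilon^3)\big)r-\varepsilon^2r(\tilde a+\tilde br)
$$
While $|r-r_0|\le1$, the second equation gives
$$
\frac{\mathrm d}{\mathrm dt}(r-r_0)=-(r-r_0)+O(\varepsilon)
$$
Since $r(0)=r_0(0)$, it follows that $r-r_0=O(\varepsilon)$ and $\eta_1>0$ for all time. By (11), $\log\eta_1$ increases by at least $\varepsilon^2(\mu-O(\varepsilon))>0$ in every cycle. This contradicts convergence and proves the claim.

Let $\bar f(T)=\int_0^Tf\,\mathrm dt$. Since $\dot I_i=-I_i+f_i$, we have $\bar f_i(T)=I_i(T)+\int_0^TI_i\,\mathrm dt$. Hence $|\bar f(T)|\le20\sqrt d\,\mu$ on $[0,1]$. Variation of constants and integration by parts yield
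$$
s'(g_0\exp T\xi_\nu)-e^{TB_\nu}s'(g_0)
=-\bar f(T)-\int_0^TB_\nu e^{(T-t)B_\nu}\bar f(t)\,\mathrm dt
$$
The norm of the right side is at most $40\sqrt d\,\mu\le\delta$. This proves (6) for $t\ge0$. The case $t<0$ follows by exchanging the endpoints, because $e^{tB_\nu}$ is orthogonal.

*Step 4: Preserved elements.* If the observer preserves $h$, then (2) gives $L(hg)C(u)=L(g)C(u)$ for all $u$. The ranges of $C$ in the modes of type S span $\mathbb R^m$. Hence $L(hg)=L(g)$, and so $s(hg)=s(g)$. $\square$

The two lemmas combine into the main tool of the paper.

**Theorem 1.** For every pattern on $G$ and every rational $\delta\in(0,1]$, there is a system (1) with $n=2$ and $m=4d$ such that:

1. Every exact solution $s$ gives an exponential observer (8). This observer preserves every $h$ for which $s(h\,\cdot)=s$.
2. Every convergent minimal-order observer gives a $\delta$-solution $s_i=\frac12\operatorname{tr}L_i$. This solution satisfies $s(h\,\cdot)=s$ for every $h$ that the observer preserves.

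If the $\xi_\nu$ and $B_\nu$ are rational and $K$ is given as a semialgebraic set over $\mathbb Q$, then the system has rational coefficients and can be computed from the pattern and $\delta$.

*Proof.* Choose a rational $\varepsilon$ small enough for both lemmas. The invariance statement in part 1 follows from (2) and (8).

For the last statement, $\mathcal P$ can be computed by real quantifier elimination. Each smallness requirement in the two proofs follows from an inequality $c_1\sqrt\varepsilon\le c_2$. The positive constants in these inequalities are obtained from the table and the vectors $v$ by the estimates displayed above, without reference to any solution or observer. Thus a suitable $\varepsilon$ can be computed. $\square$

## IV. FORCED SYMMETRY BREAKING

We first consider compact groups. Here the symmetry that survives order reduction can be prescribed at will.

**Theorem 2.** Let $H$ be a closed subgroup of a compact connected Lie group $G$. There is a $G$-invariant system (1) with $n=2$ such that:

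1. Every conjugate of $H$ is preserved by some exponential observer.
2. The elements preserved by any one convergent minimal-order observer lie in a conjugate of $H$.

In particular, if $H$ is trivial, exponential observers exist, but no convergent minimal-order observer preserves any element other than the identity.

*Proof.* By a theorem of Mostow [17], there are an orthogonal representation $\Pi$ of $G$ on some $\mathbb R^d$ and a unit vector $s_0$ whose stabilizer is exactly $H$. Let $K=\Pi(G)s_0$ and $d'=d$. Choose a basis $\xi_\nu$ of $\mathfrak g$, scaled so that $B_\nu=-\mathrm d\Pi(\xi_\nu)$ has norm at most one.

The products of one factor $\exp t_\nu\xi_\nu$ for each $\nu$, with $|t_\nu|\le1$, cover a neighborhood of the identity. Since $G$ is compact and connected, every element is a product of at most some number $N_G$ of such factors. Since $K$ is a compact submanifold, we can choose $\delta$ so that every point within $(N_G+1)\delta$ of $K$ has a unique nearest point in $K$. Apply Theorem 1.

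For each $g_0\in G$, the map $s(g)=\Pi(g^{-1}g_0)s_0$ is an exact solution that is invariant under $g_0Hg_0^{-1}$. This proves part 1.

Now let $s$ be the $\delta$-solution given by a convergent observer. The closed subgroup $\Gamma=\{h:s(h\,\cdot)=s\}$ contains all preserved elements. Repeated use of (6) gives
$$
|s(g)-\Pi(g)^{-1}s(e)|\le N_G\delta\qquad\text{for all }g\in G
$$
Because $s=s(e)$ on $\Gamma$, the Haar average of $\Pi(h)^{-1}s(e)$ over $\Gamma$ lies within $N_G\delta$ of $s(e)$. This average is fixed by $\Gamma$ and, by (5), lies within $(N_G+1)\delta$ of $K$. Its unique nearest point $\Pi(g_0)s_0$ is therefore also fixed by $\Gamma$. Hence $\Gamma\subseteq g_0Hg_0^{-1}$. $\square$

The observers in Theorem 2 break the symmetry, but they are easy to write down. For $G=\mathbb R^2$, even this can fail. We denote the group variable by $q$ and associate a pattern with each tile set.

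Let $d=8$ and $d'=4$. Write $s'=(\zeta_1,\zeta_2)\in\mathbb C^2$. Index the four components of $s''$ by the classes $[k]$ of $k\in\mathbb Z^2$ modulo $2\mathbb Z^2$. For $\nu=1,2$, let $\xi_\nu=e_\nu$, and let $B_\nu$ multiply $\zeta_\nu$ by $\mathrm i$ and annihilate the other complex coordinate. Define the overlapping open squares
$$
\mathcal S_k=\{\theta\in\mathbb R^2:|\theta-\pi k|_\infty<2\pi/3\}
$$
Let $K$ consist of the points $(e^{\mathrm i\theta_1},e^{\mathrm i\theta_2},s'')$ with $s''\in[0,1]^4$ such that, for all $k$ and $j$,
$$
\begin{aligned}
\theta\in\mathcal S_k&\ \Longrightarrow\ Ns''_{[k]}\in\{1,\dots,N\}\\
\theta\in\mathcal S_k\cap\mathcal S_{k+e_j}&\ \Longrightarrow\ \big(Ns''_{[k]},Ns''_{[k+e_j]}\big)\in E_j
\end{aligned} \tag{12}
$$
These conditions are closed and $2\pi$-periodic in $\theta$. They involve only the signs of $\sin\theta_j$ and $\cos\theta_j\pm\frac12$. Thus $K$ is compact and semialgebraic over $\mathbb Q$. Set $\delta=1/(100N)$.

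**Lemma 3.** The pattern has the following properties.

1. Every tiling gives an exact solution, which is doubly periodic if the tiling is.
2. Every $\delta$-solution $s$ gives a tiling $\tau$. If $s$ has a nonzero period, then so does $\tau$. If the values of $s$ on $\mathbb Z^2$ are computable, then $\tau$ is computable.

*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2\pi/3,2\pi/3]$, is supported in $(-\pi,\pi)$, and satisfies $|\chi'|\le1$. This is possible because $\pi/3>1$. Given a tiling, set
$$
\zeta_j(q)=e^{\mathrm iq_j},\qquad
s''_{[k]}(q)=\sum_{\tilde k\in[k]}\frac{\tau(\tilde k)}N\,\chi(q_1-\pi\tilde k_1)\,\chi(q_2-\pi\tilde k_2)
$$
The terms of each sum have disjoint supports, so this is an exact solution. If $k$ is a period of $\tau$, then $2\pi k$ is a period of $s$. This proves part 1.

Now let $s$ be a $\delta$-solution. By (5), $\big||\zeta_j|-1\big|\le\delta$. Since the plane is simply connected, there is a continuous map $\Theta:\mathbb R^2\to\mathbb R^2$ whose components are arguments of $\zeta_1$ and $\zeta_2$. By (6) and continuity in $t$,
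$$
|\Theta(q+te_\nu)-\Theta(q)-te_\nu|_\infty\le\arcsin\frac{\delta}{1-\delta}\le2\delta,\qquad |t|\le1 \tag{13}
$$
The map $\Theta$ need not be injective, so we average it:
$$
\bar\Theta(q)=\int_{[0,1]^2}\big(\Theta(q+\tilde q)-\tilde q\big)\,\mathrm d\tilde q
$$
By (13), $|\bar\Theta-\Theta|_\infty\le4\delta$, and both partial derivatives of $\bar\Theta-\mathrm{id}$ have maximum norm at most $2\delta$. Hence $\bar\Theta-\mathrm{id}$ is $4\delta$-Lipschitz in that norm. By the contraction principle, $\bar\Theta$ is a homeomorphism of the plane. The cells
$$
\mathcal C_k=\{q:|\bar\Theta(q)-\pi k|_\infty\le\pi/2\}
$$
are therefore connected, and $\mathcal C_k$ meets $\mathcal C_{k+e_j}$.

For any $q$, choose a point of $K$ within $\delta$ of $s(q)$. Its angles have a lift $\theta$ within $2\delta$ of $\Theta(q)$, and hence within $6\delta<\pi/6$ of $\bar\Theta(q)$. Thus $q\in\mathcal C_k$ implies $\theta\in\mathcal S_k$. By (12), $Ns''_{[k]}(q)$ is within $1/100$ of an integer in $\{1,\dots,N\}$. By connectedness, this integer is constant on $\mathcal C_k$. Call it $\tau(k)$. The second condition in (12), applied at a point of $\mathcal C_k\cap\mathcal C_{k+e_j}$, shows that $\tau$ is a tiling.

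Suppose $s$ has a period $q_0\ne0$. Then $\Theta(q+q_0)=\Theta(q)+2\pi k_0$ for a fixed $k_0\in\mathbb Z^2$, and the same identity holds for $\bar\Theta$. Injectivity of $\bar\Theta$ gives $k_0\ne0$. Since $\mathcal C_{k+2k_0}=\mathcal C_k+q_0$ and $[k+2k_0]=[k]$, the tiling has period $2k_0$.

Finally, suppose an algorithm approximates $s(q)$ to any requested accuracy for $q\in\mathbb Z^2$. By (13), neighboring values of $\Theta$ differ by less than $2$ in each component. Hence $\Theta$ can be computed on $\mathbb Z^2$ by unwrapping the arguments along lattice paths. Given $k$, search for $q\in\mathbb Z^2$ with
$$
|\Theta(q)-\pi k|_\infty<1
$$
The search succeeds, because a lattice point nearest to $\bar\Theta^{-1}(\pi k)$ makes the left side at most $\frac12+6\delta$. Any point found lies in $\mathcal C_k$, since $1+4\delta<\pi/2$. Rounding $Ns''_{[k]}(q)$ then gives $\tau(k)$. $\square$

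**Theorem 3.** Consider systems (1) with $G=\mathbb R^2$, $n=2$, $m=32$, and rational coefficients.

1. One such system has an exponential observer, yet every convergent minimal-order observer for it has both of the following properties:
   - It preserves no nonzero element of $G$.
   - Its gain is noncomputable. No algorithm approximates $L(q)$ to a requested accuracy, even for $q\in\mathbb Z^2$.
2. No algorithm decides whether such a system has a convergent minimal-order observer, or whether it has an exponential observer.
3. No algorithm decides whether such a system has a convergent minimal-order observer that preserves some nonzero element of $G$.

*Proof.* Apply Theorem 1 to the pattern of a tile set. The resulting system can be computed from the tile set. By Lemma 3, a tiling gives an exponential observer, which is convergent, and any convergent observer gives a tiling. The three existence statements are therefore equivalent, and Berger's theorem proves part 2.

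Similarly, a doubly periodic tiling gives an exponential observer that preserves a lattice. Conversely, a convergent observer that preserves a nonzero translation gives a tiling with a nonzero period, so a doubly periodic tiling exists. The theorem of Gurevich and Koryakov proves part 3.

For part 1, take Myers's tile set. It has a tiling, so an exponential observer exists. A preserved nonzero translation would give a tiling with a nonzero period, and a computable gain would give a computable tiling. Neither exists. $\square$

For an additive observer, (4) is affine in $z$, with slope $A(u)-L(g)C(u)$ at $w=0$. These slopes determine $L$, by Step 4 of Lemma 2. In part 1 of Theorem 3, therefore, the right side of a convergent additive observer cannot be evaluated by any algorithm.

**Remark 1.** The obstruction comes from the order of the observer, since the measurements contain enough information for an invariant filter. Suppose the pattern has an exact solution, as in Theorem 2 and part 1 of Theorem 3. Let $\mathcal A(u)$ be the matrix of the $(x,w)$ subsystem, and let $\mathcal H$ select $w$. With the gain from Lemma 1, both $L$ and $\dot L$ are bounded, and
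$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}(x-Lw)&=(A-LC)(x-Lw)+\big((A-LC)L-\dot L\big)w\\
\dot w&=C(x-Lw)+CLw
\end{aligned}
$$
A bounded output injection cancels the last term in each equation and adds $-w$ to the second. The result is an exponentially stable cascade.

By optimality of the Kalman–Bucy filter, the solution of
$$
\dot P=\mathcal AP+P\mathcal A^{\mathsf T}+\mathbb I-P\mathcal H^{\mathsf T}\mathcal HP,\qquad P(0)=\mathbb I
$$
is then bounded. Its inverse is also bounded, because $\mathcal A$ is bounded and the equation for $P^{-1}$ contains the term $-P^{-2}$. The filter error $\tilde e$ satisfies
$$
\frac{\mathrm d}{\mathrm dt}\big(\tilde e^{\mathsf T}P^{-1}\tilde e\big)\le-|P^{-1}\tilde e|^2
$$
so it decays exponentially. This filter never uses $g$ and is therefore $G$-invariant. For the system in part 1 of Theorem 3, its equations are polynomial with rational coefficients.

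## V. EXAMPLE: RIGID-BODY OBSERVER TUNING

As a first illustration, let $G=\mathsf{SO}(3)$, so that $g=R$ is a measured attitude and $\xi(u)$ is the body angular velocity. In the proof of Theorem 2, take $s(R)=R^{\mathsf T}e_3$. The resulting system has $x\in\mathbb R^2$ and $w\in\mathbb R^{12}$, and its equations single out no inertial direction. Formula (8) gives an exponential observer that preserves the rotations about $e_3$. Every convergent minimal-order observer must make such a choice, since all the rotations it preserves share one axis. Taking $s(R)=R^{\mathsf T}/\sqrt3$ instead gives a system with $w\in\mathbb R^{36}$ for which no nontrivial rotation can be preserved.

The second illustration concerns the tuning problem of [1], with the group action and moving frame used in the aircraft example there. Let $(A,C,\xi)$ be the system associated with a tile set in Theorem 3. Define
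$$
\bar A(u)=\operatorname{diag}(A(u),-1),\qquad \bar C(u)=[\,C(u)\ \ 0\,]
$$
Consider an unmeasured body-frame vector $x\in\mathbb R^3$ with
$$
\begin{aligned}
\dot x&=x\times\omega+R^{\mathsf T}\bar A(u)Rx, &\dot R&=RS(\omega)\\
\dot w&=\bar C(u)Rx, &\dot q&=\xi(u)
\end{aligned} \tag{14}
$$
Here $S(\omega)$ is the cross product matrix, the inputs are $(u,\omega)$, and $y=(q,R,w)$ is measured. The system is invariant under
$$
(x,R,\omega)\mapsto(R_gx,\ RR_g^{\mathsf T},\ R_g\omega),\qquad R_g\in\mathsf{SO}(3)
$$
with moving frame $\gamma(y)=R$. The construction in [1] gives an $\mathsf{SO}(3)$-invariant pre-observer
$$
\hat x=z+R^{\mathsf T}\ell(q,w)
$$
for every smooth $\ell$.

**Proposition 2.** Some $\ell$ makes the invariant error system for (14) uniformly asymptotically stable if and only if the tile set has a tiling. Hence the existence of such an $\ell$ is undecidable. For Myers's tile set, such maps exist, but none has a computable derivative $\partial\ell/\partial w$.

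*Proof.* The invariant error is $\eta=R(\hat x-x)$. The terms in $\omega$ cancel in its derivative, leaving
$$
\dot\eta=\Big(\bar A(u)-\frac{\partial\ell}{\partial w}(q,w)\,\bar C(u)\Big)\eta
$$
The third column of $\bar C$ vanishes, so the first two components of $\eta$ form a closed system. Along $x\equiv0$ and $w\equiv0$, this system is (3), with $L(q)$ equal to the first two rows of $(\partial\ell/\partial w)(q,0)$. Stability therefore gives a tiling by Lemmas 2 and 3. That tiling is computable if the derivative is.

Conversely, given a tiling, use (8) for the first two components of $\ell$ and zero for the third. The error system is then uniformly globally exponentially stable by Lemma 1. $\square$

In this example, the moving frame removes the attitude from the error dynamics completely, as it does in [1]. The remaining choice of $\ell$ is still beyond the reach of any general algorithm.

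## VI. CONCLUSIONS

Two limits on symmetry-preserving order reduction have been established for bilinear systems with a global moving frame. First, a convergent minimal-order observer may have to discard all of a compact or planar symmetry group, even when a globally exponentially convergent one exists. Second, its gain may be noncomputable, and its existence is undecidable. Both phenomena occur with two unmeasured states, and neither occurs in this class with one.

The examples use many input modes and rely on inputs that may switch arbitrarily. The number of modes grows with the tile set, although the state dimension does not. The results therefore leave room for constructive theories of special classes, such as the velocity observer in [1]. Any theory that covers all invariant systems must allow additional observer states or give up completeness.

## REFERENCES

[1] J. W. Hopwood and C. A. Woolsey, "A symmetry-preserving reduced-order observer," arXiv:2411.07998, 2024.

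[2] D. Karagiannis, D. Carnevale, and A. Astolfi, "Invariant manifold based reduced-order observer design for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] S. Bonnabel, P. Martin, and P. Rouchon, "Symmetry-preserving observers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] R. Mahony, P. van Goor, and T. Hamel, "Observer design for nonlinear systems with equivariance," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 5, 2022.

[5] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] R. Cogill, S. Lall, and P. A. Parrilo, "Structured semidefinite programs for the control of symmetric systems," *Automatica*, vol. 44, 2008.

[7] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, 2009.

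[8] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, pp. 1249–1274, 2000.

[9] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[10] W. P. Dayawansa and C. F. Martin, "A converse Lyapunov theorem for a class of dynamical systems which undergo switching," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[11] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Syst. Control Lett.*, vol. 13, 1989.

[12] T. S. Cubitt, D. Pérez-García, and M. M. Wolf, "Undecidability of the spectral gap," *Nature*, vol. 528, 2015.

[13] J. E. Anderson and I. F. Putnam, "Topological invariants for substitution tilings and their associated $C^*$-algebras," *Ergodic Theory Dynam. Systems*, vol. 18, 1998.

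[14] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.*, no. 66, 1966.

[15] Yu. Sh. Gurevich and I. O. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Math. J.*, vol. 13, 1972.

[16] D. Myers, "Nonrecursive tilings of the plane. II," *J. Symbolic Logic*, vol. 39, pp. 286–294, 1974.

[17] G. D. Mostow, "Equivariant embeddings in Euclidean space," *Ann. of Math.*, vol. 65, 1957.
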